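# Multivariate Feller Operators, Fiducial Kernels and Mixture Priors for Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the real line, a Feller operator built on a regular natural exponential family turns a distribution function into a mixture. Its kernel is Fisher's fiducial density, and it integrates to one in each argument. We develop the theory in $\mathbb R^d$. First, we show that the usual operators of all orders preserve the monotonicity of multivariate distribution functions if and only if every marginal law depends only on its own mean, and we describe these families. Second, we construct a different extension that works for every regular family. Its kernel is explicit and affine equivariant, and outside a Lebesgue null set it is a probability density in each argument. It gives a fiducial distribution that needs no ordering of the parameters and is asymptotically normal in total variation. For families with bounded densities, and for lattice families after a continuity correction, this distribution agrees to second order with the posterior under a localized Jeffreys prior. Mixture priors with this kernel and full weak support have the Kullback-Leibler property at every density of finite entropy and compact support in the mean domain. For finitely supported families, finite entropy alone is necessary and sufficient.

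*Key words and phrases:* Bernstein polynomials, cuts, fiducial distributions, Jeffreys prior, Kullback-Leibler support, natural exponential family, Poisson process.

## 1. Introduction

A mixture prior needs a kernel suited to the sample space. On an interval, Petrone and Veronese (2010) derive the kernel from an approximation scheme of Feller (1971). Let $Z_{k,x}$ be the average of $k$ observations from a regular natural exponential family (NEF) with mean $x$ and variance $V(x)$. They show that the operator $B_{k,U}(x)=E\,U(Z_{k,x})$ carries a distribution function (d.f.) $U$ to a mixture, with mixing distribution $U$ and kernel

$$h_k(x;z)=\frac{\partial}{\partial x}P(Z_{k,x}\ge z)=\frac{k}{V(x)}\,E\big[(Z_{k,x}-x)1\{Z_{k,x}\ge z\}\big].\tag{1.1}$$

As a function of $x$, this is Fisher's fiducial density. It is also a probability density in $z$, so the operator reproduces constant densities up to the boundary. Beta, gamma and Gaussian mixtures are special cases. Their paper ends by pointing to multivariate data as a further problem.

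The difficulty is that (1.1) relies on the order of the real line. Multivariate versions are known for particular schemes, notably Bernstein polynomials on cubes and simplices (Tenbusch (1994), Kruijer and van der Vaart (2008), Barrientos, Jara and Quintana (2015)). Fiducial inference meets the same difficulty. Veronese and Melilli (2018a,b) multiply one-dimensional conditional fiducial densities and prove asymptotic normality, but their construction requires an ordering of the parameters. Generalized fiducial distributions (Hannig, Iyer, Lai and Lee (2016)) depend on a chosen data-generating equation and need not be functions of the sufficient statistic.

We give two answers. The first determines exactly how far the original operator extends. It preserves the monotonicity of multivariate d.f.'s at all orders if and only if each marginal law depends only on its own mean (Theorem 1). This excludes the Wishart family and the normal family with unknown mean and variance. On a disc or a pentagon, it excludes every regular NEF.

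The second answer removes the restriction. We realize all the variables $Z_{k,x}$ together, as the gradient of one random convex function, and apply this random map to sets. For every regular NEF this gives an explicit kernel that reduces to (1.1) on the line and keeps both normalizations, outside a null set of values of $z$ (Theorem 2). The corresponding fiducial distribution is asymptotically normal in total variation. Under the conditions of the local limit theorem it is within $o(k^{-1/2})$ of a Jeffreys posterior (Theorem 3), an agreement known for one parameter from Welch and Peers (1963) and Veronese and Melilli (2015). The kernel also defines mixture priors on any open convex set (Theorem 4).

Several ingredients are known. Families whose univariate margins depend only on their own means were classified by Bar-Lev, Bshouty, Enis, Letac, Lu and Richards (1994). The Poisson representation that we use is the Gumbel-max construction (Resnick and Roy (1991), Maddison, Tarlow and Minka (2014)). For categorical data it is the sampling mechanism of Dempster (1966), who conditions on the individual observations; see Jacob, Gong, Edlefsen and Dempster (2021). Random lifting produces mixed subdivisions in Huber and Sturmfels (1995), and Poisson tessellations of a related kind are studied by Gusakova, Kabluchko and Thäle (2022). To our knowledge, the characterization in Theorem 1, the kernel, and its properties are new.

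Section 2 treats the original operator and Section 3 the general construction. Mixture priors are in Section 4, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Feller Operators for a Multivariate Distribution Function

### 2.1. Preliminaries

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not concentrated on a hyperplane. Put

$$L(\theta)=\int e^{\theta\cdot y}\nu(dy),\qquad M=\log L,\qquad \Theta=\{\theta:L(\theta)<\infty\}.$$

Throughout, the family with densities $e^{\theta\cdot y-M(\theta)}$ is *regular*, meaning that $\Theta$ is nonempty and open. Then $x=\nabla M(\theta)$ is an analytic bijection from $\Theta$ onto the interior $\Omega$ of the convex hull of the support of $\nu$ (Brown (1986)). We write $\theta(x)$ for its inverse and $V(x)=\nabla^2M(\theta(x))$ for the variance function. Every nonempty open convex set arises as an $\Omega$, for example by taking $\nu(dy)=e^{-|y|^2}dy$ on that set.

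Let $Y\sim P_x$ be an observation with mean $x$, and let $\phi_x(t)=E_xe^{t\cdot Y}$ be its moment generating function (m.g.f.). Let $Z_{k,x}$ be the average of $k$ independent copies of $Y$. For $I\subseteq\{1,\dots,d\}$, write $x_I$ for a subvector, $\partial_i=\partial/\partial x_i$ and $\partial_I=\prod_{i\in I}\partial_i$.

### 2.2. The families that preserve monotonicity

For a d.f. $U$ on $\mathbb R^d$, the function $B_{k,U}(x)=E\,U(Z_{k,x})$ is analytic on $\Omega$. To agree there with a d.f., it must satisfy

$$\partial_IB_{k,U}(x)\ge0\quad\text{for all }x\in\Omega\text{ and all nonempty }I.\tag{2.1}$$

A family is *simple quadratic* if $V(x)-c\,xx^{T}$ is affine in $x$ for some real $c$. For $\epsilon_i\in\{0,1\}$, put $\sigma_i=e^{t_i}-1$ if $\epsilon_i=1$ and $\sigma_i=t_i$ if $\epsilon_i=0$.

**Theorem 1.** *For a regular NEF on $\mathbb R^d$, the following are equivalent.*

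(i) *Condition (2.1) holds for every $k\ge1$ and every d.f. $U$.*

(ii) *For all $i,j$, including $i=j$, the entry $V_{ij}(x)$ depends only on $x_i$ and $x_j$.*

(iii) *For every $I$, the law of $Y_I$ depends only on $x_I$.*

*In this case the coordinates split into independent blocks. Each block is univariate, or simple quadratic, or bivariate with*

$$\phi_x(t)=\big\{1-c\,(x_1\sigma_1+x_2\sigma_2+w(x)\,\sigma_1\sigma_2)\big\}^{-1/c}\tag{2.2}$$

*after an affine change of each coordinate. Here $w=V_{12}-cx_1x_2$, and the case $c=0$ is read as a limit. If $\Omega$ is bounded, it is a product of intervals and simplices.*

Condition (iii) says that every subvector is a cut, in the terminology of Barndorff-Nielsen and Koudou (1995). Its necessity follows from the expansion of $B_{k,U}$ in $1/k$. The main work is sufficiency at every finite $k$.

**Example 1** (monotone schemes). Condition (ii) holds for the normal family with known covariance, and for the multinomial and negative multinomial families. It also holds for cumulative multinomial counts. The form (2.2) covers the $2\times2$ table with a fixed odds ratio, and bivariate Poisson and gamma families. For the table, if $U$ is degenerate at $(1,1)$, then $B_{1,U}$ is the copula of Plackett (1965).

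**Example 2** (schemes that fail). For a normal variable $X$ with unknown mean and variance, $Y=(X,X^2)$ has $V_{11}=x_2-x_1^2$. For a Wishart matrix, the variance of an off-diagonal entry depends on the diagonal means. Both violate (ii).

## 3. Feller Operators with a Convex Random Scheme

### 3.1. The random scheme

Let $\eta_1,\dots,\eta_k$ be independent Poisson processes on $\mathbb R^d\times\mathbb R$ with intensity $\nu(dy)e^{t}dt$. Define the random convex functions

$$\Psi_i(\theta)=\sup_{(y,t)\in\eta_i}(\theta\cdot y-t),\qquad \Psi=\Psi_1+\dots+\Psi_k.\tag{3.1}$$

For fixed $\theta=\theta(x)$, the variable $\Psi_i(\theta)-M(\theta)$ has the standard Gumbel law, and $\nabla\Psi_i(\theta)$ exists a.s. and has law $P_x$. Thus the subdifferential map

$$Z_k(x)=k^{-1}\partial\Psi(\theta(x))$$

has the law of $Z_{k,x}$ at each $x$. We call it the *convex random scheme*. For a probability measure $U$ on $\Omega$, define

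$$B^*_{k,U}(A)=E\,U\big(Z_k(A)\big),\qquad Z_k(A)=\bigcup_{x\in A}Z_k(x).\tag{3.2}$$

On the line, $Z_k$ sends a left half-line to a left half-line, which gives back Feller's formula. In higher dimensions the image of an orthant need not be an orthant, and (3.2) uses the actual image.

### 3.2. The kernel

Let $j=(j_1,\dots,j_k)$ be nonnegative integers with sum $|j|=d$. Take independent observations $Y_{il}\sim P_x$, for $1\le i\le k$ and $0\le l\le j_i$. Let

$$C_j=\sum_{i=1}^k\operatorname{conv}\{Y_{i0},\dots,Y_{ij_i}\}$$

be the Minkowski sum of the resulting simplices. Let $\Delta_j$ be the absolute determinant of the $d$ edge vectors $Y_{il}-Y_{i0}$, $l\ge1$. Define

$$h_k(x;z)=\frac1{\det V(x)}\sum_{|j|=d}\ \frac{E_x\big[\Delta_j\,1\{kz\in C_j\}\big]}{\prod_i(j_i+1)}.\tag{3.3}$$

**Theorem 2.** *For every regular NEF on $\mathbb R^d$ and every $k\ge1$, there is a Lebesgue null set $N_k\subset\Omega$ for which the following hold.*

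(i) *If $z\in\Omega\setminus N_k$, then a.s. the function $\Psi(\theta)-kz\cdot\theta$ has a unique minimizer $\theta_k^*(z)$, and it lies in $\Theta$. The vector $\nabla M(\theta^*_k(z))$ has density $h_k(\cdot\,;z)$. In particular, $\int_\Omega h_k(x;z)\,dx=1$.*

(ii) *For every $x\in\Omega$, the function $h_k(x;\cdot)$ is bounded and continuous off $N_k$, and $\int_\Omega h_k(x;z)\,dz=1$. If $Z^*_{k,x}$ has this density, then $E|Z^*_{k,x}-x|^2=O(1/k)$, uniformly on compact subsets of $\Omega$.*

(iii) *The kernel is equivariant under invertible affine maps of $\mathbb R^d$. For $d=1$ and $z\notin N_k$, it equals (1.1).*

The two normalizations have different sources. The first holds because the cells $\partial\Psi(\theta)$, $\theta\in\Theta$, tile $k\Omega$ up to a null set. Regularity is used to prevent minimizers on the boundary of $\Theta$. The second is a determinant identity.

On the line, $Z^*_{k,x}-x$ is the zero-bias transform of $Z_{k,x}-x$ (Goldstein and Reinert (1997)), which modifies one summand. Formula (3.3) modifies at most $d$ summands.

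**Example 3** (order one). Let $S$ be the simplex spanned by $d+1$ independent observations. For $k=1$, part (i) states that

$$\int_\Theta E_\theta\big[\operatorname{vol}(S)\,1\{z\in S\}\big]\,d\theta=\frac{d+1}{d!}$$

for every regular family and almost every $z\in\Omega$.

**Example 4** (finite support). For the trinomial scheme on $\{(0,0),(1,0),(0,1)\}$, one finds $h_2(x;z)=6(1-x_1-x_2)$ when $z\in\Omega$ and $z_1+z_2<1/2$. For two independent Bernoulli coordinates, $h_1(x;z)=2(1-x_2)$ when $0<z_2<\min(z_1,1-z_1)$.

### 3.3. Mixture representation and approximation

Write $b_{k,U}(x)=\int h_k(x;z)\,U(dz)$, or $b_{k,u}$ when $U$ has density $u$.

**Corollary 1.** *If $U$ is a probability measure on $\Omega$ with $U(N_k)=0$, then $B^*_{k,U}$ is a probability measure with density $b_{k,U}$. For every density $u$ on $\Omega$,*

$$b_{k,u}(x)=E\,u(Z^*_{k,x}),\qquad \inf_\Omega u\le b_{k,u}\le\sup_\Omega u,\qquad \lim_{k\to\infty}\|b_{k,u}-u\|_1=0.$$

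### 3.4. The fiducial distribution

Suppose that the average of $k$ observations is $z$. Solving $z\in Z_k(x)$ for the parameter is the fiducial argument, so we call the law of $\theta_k^*(z)$ the fiducial distribution. It depends only on the sufficient statistic, and it involves no choice of axes or of their order. For discrete data, $z$ may fall in $N_k$. A small continuous perturbation then plays the role of the usual continuity correction.

**Theorem 3.** *Consider a regular NEF and a sequence $z_k\to x_0\in\Omega$, and put $\hat\theta_k=\theta(z_k)$.*

(i) *If $z_k\notin N_k$, then the law of $\sqrt k\,\{\theta^*_k(z_k)-\hat\theta_k\}$ converges in total variation to $N(0,V(x_0)^{-1})$.*

(ii) *Assume one of the following conditions.*

- *(C) The sum of some fixed number of observations has a bounded density under $P_{x_0}$, and $z_k\notin N_k$. Put $J=0$.*
- *(L) The measure $\nu$ is concentrated on $\mathbb Z^d$, the differences of its atoms generate $\mathbb Z^d$, and $kz_k\in\mathbb Z^d$. Let $J$ be uniform on $[-1/2,1/2)^d$ and independent of the scheme.*

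*Let $\Pi_k$ be the posterior, given the average $z_k$, for the Jeffreys prior $(\det\nabla^2M)^{1/2}$ restricted to a fixed compact neighborhood of $\theta(x_0)$ in $\Theta$. Then the total variation distance between $\Pi_k$ and the law of $\theta_k^*(z_k+J/k)$ is $o(k^{-1/2})$.*

Part (i) needs neither a density nor a lattice. Part (ii) singles out the Jeffreys prior, since changing the logarithmic gradient of a smooth prior at $\theta(x_0)$ moves the posterior by order $k^{-1/2}$.

## 4. Mixture Priors on a Convex Sample Space

A prior on $(k,U)$ induces a prior on the density $b_{k,U}$. We assume that every $k\ge1$ has positive probability. We also assume that, given $k$, the law of $U$ has full weak support among probability measures on $\Omega$, and that $U(N_k)=0$ a.s. A Dirichlet process whose base measure has a positive density on $\Omega$ meets both requirements.

A density $f_0$ is in the *Kullback-Leibler support* if the event $\int f_0\log(f_0/b_{k,U})<\varepsilon$ has positive prior probability for every $\varepsilon>0$. This implies weak consistency of the posterior at $f_0$ (Schwartz (1965)).

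**Theorem 4.** *Consider such a prior, for a regular NEF on $\mathbb R^d$.*

(i) *Every density $f_0$ with compact support in $\Omega$ and $\int f_0\log f_0<\infty$ is in the Kullback-Leibler support.*

(ii) *If $\nu$ has finite support, then a density $f_0$ on the polytope $\Omega$ is in the Kullback-Leibler support if and only if $\int f_0\log f_0<\infty$.*

Part (i) is a multivariate counterpart of Theorem 7 of Petrone and Veronese (2010), for support in the interior. It does not require $f_0$ to be continuous or bounded. Part (ii) also allows mass up to the boundary, and it applies to every polytope. For conditions that can be checked kernel by kernel, see Wu and Ghosal (2008).

## 5. Final Remarks

The operators of Sections 2 and 3 agree on the line, but they need not agree when both are available in higher dimensions. Example 4 shows that (3.3) is not, in general, the product of the univariate kernels for a product family. For such a family one may instead multiply the kernels of the blocks, which keeps both normalizations.

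For $d\ge2$ we do not claim exact frequentist coverage in finite samples. Nor does Theorem 3(ii) imply second-order coverage for every scalar parameter, a property that the Jeffreys posterior itself can lack. Posterior contraction rates for the priors of Section 4 remain open.

## Appendix

### A.1. Proof of Theorem 1

Write $D_i=\partial/\partial\theta_i=\sum_lV_{il}\partial_l$. By analyticity, an identity among the entries of $V$ that holds on an open set holds on all of $\Omega$.

**(i) implies (ii).** Let $U(z)=\prod_{i\in H}U_i(z_i)$, where the $U_i$ are smooth univariate d.f.'s with bounded derivatives. This is a bounded pointwise limit of $d$-variate d.f.'s, so (2.1) holds for it. Taylor's formula gives

$$2k(B_{k,U}-U)\to\mathcal AU=\sum_{i,j}V_{ij}\,\partial_i\partial_jU .$$

If $I\not\subseteq H$, the mixed differences of $U$ in the coordinates $I$ vanish. Those of $\mathcal AU$ are therefore nonnegative, and $\partial_I\mathcal AU\ge0$.

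Take $H=\{i\}$ and $I=\{l\}$ with $l\ne i$. Then $U_i''\,\partial_lV_{ii}\ge0$. Since $U_i''$ can have either sign, $\partial_lV_{ii}=0$. Next take $H=\{i,j\}$ and $I=\{i,l\}$, with $i,j,l$ distinct. Then

$$\big(U_i''\,\partial_lV_{ij}+U_i'\,\partial_i\partial_lV_{ij}\big)U_j'\ge0 .$$

The ratio $U_i''/U_i'$ at a given point is arbitrary, so $\partial_lV_{ij}=0$. Since $\Omega$ is convex, (ii) follows.

**(ii) is equivalent to (iii).** Under (ii), the operator $D_i$ with $i\in I$ maps functions of $x_I$ to functions of $x_I$. So all cumulants of $Y_I$ depend only on $x_I$, and they determine its law. The converse is immediate.

**(ii) and (iii) imply (i).** The averages $Z_{k,x}$ form a regular NEF with variance function $V/k$, so we may take $k=1$. We prove the following property for every $I$.

> (P) If $U$ is smooth and bounded, with bounded derivatives, and $\partial_IU\ge0$, then $\partial_IE_xU(Y)\ge0$.

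This gives (i), because every d.f. is a bounded pointwise limit of such smooth d.f.'s. Property (P) is unchanged by affine changes of single coordinates, including changes of sign. It passes to products, by applying it to one factor at a time.

*Step 1: regressions.* We recall a standard property of cuts. For small $t$, the inverse function theorem gives $\theta_I'$ such that $(\theta_I',\theta_{I^c})$ and $(\theta_I,\theta_{I^c}+t)$ have the same $x_I$. By (iii) they give the same law to $Y_I$. Comparing likelihood ratios,

$$E_\theta\big[e^{t\cdot Y_{I^c}}\mid Y_I\big]=\exp\{\alpha(t)+\beta(t)\cdot Y_I\}.\tag{A.1}$$

So conditional means and variances are affine in $Y_I$, with coefficients that depend only on $\theta_{I^c}$.

Increasing $x_j$ alone leaves the law of the other coordinates fixed. It increases $\theta_j$, since $\partial_j\theta_j=(V^{-1})_{jj}>0$. Hence it stochastically increases the conditional law of $Y_j$ given the others. This proves (P) for $|I|=1$, and settles the case $d=1$.

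*Step 2: margins.* This step rederives the part of Bar-Lev et al. (1994) that we need. Call $i\ne j$ *linked* if $V_{ij}\not\equiv0$. The connected components of this graph are independent blocks, so we assume that it is connected and that $d\ge2$. With $a_i(x_i)=V_{ii}$, symmetry of third cumulants gives

$$D_iV_{ij}=D_ja_i=a_i'V_{ij}.\tag{A.2}$$

Thus $D_jD_iV_{ij}=a_i''V_{ij}^2+a_i'a_j'V_{ij}$. Exchanging $i$ and $j$ shows that $a_i''(x_i)=a_j''(x_j)$ for linked pairs. Hence all the $a_i$ are polynomials of degree at most two, with a common coefficient $c$ of $x_i^2$.

By Morris (1982), each margin is an affine image of one of six types. The normal and hyperbolic secant types have support $\mathbb R$. The binomial, Poisson, negative binomial and gamma types can be normalized so that

$$a_i=cx_i^2+\epsilon_ix_i,\qquad\epsilon_i\in\{0,1\},\qquad \min\operatorname{supp}Y_i=0.\tag{A.3}$$

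Suppose that $Y_i$ has support $\mathbb R$ and that $j$ is linked to $i$. The nonnegative affine function $\operatorname{Var}(Y_j\mid Y_i)$ is constant. Its slope is $D_jb$, where $b=V_{ij}/a_i$ is the regression slope. Also $D_ib=0$, and $b$ depends only on $(x_i,x_j)$, so $b$ is a nonzero constant. Now (A.2) gives $b\,a_i'(x_i)=a_j'(x_j)$. Both sides must be constant, so $Y_i$ is normal, $a_j'=0$, and $V_{ij}$ is constant. By connectedness the family is a normal location family. It is simple quadratic and satisfies (P).

From now on assume (A.3). Put $W_{ij}=V_{ij}-cx_ix_j$ and $T=(1-\phi_x^{-c})/c$, with $T=\log\phi_x$ when $c=0$. With $m=\nabla_t\log\phi_x(t)$,

$$\nabla_tT=\phi_x^{-c}\,m,\qquad \frac{\partial^2T}{\partial t_j\partial t_l}=\phi_x^{-c}\,W_{jl}(m).\tag{A.4}$$

Since $W_{ii}(m)=\epsilon_im_i$, the function $T$ is affine in each $\sigma_i$. On the $i$th axis it equals $x_i\sigma_i$, and for $d=2$ we obtain (2.2).

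We shall use the following criterion. Property (P) holds for $I$ if

$$\partial_I\phi_x=\Big(\prod_{i\in I}\sigma_i\Big)\times(\text{the m.g.f. of a finite nonnegative measure}).\tag{A.5}$$

Indeed, $\sigma_i/t_i$ is the m.g.f. of the uniform law on $[0,\epsilon_i]$. So uniqueness of transforms gives $\partial_IE_xU(Y)=\int\partial_IU\,d\mu$ for a nonnegative measure $\mu$.

*Step 3: a connected family with $d\ge3$ is simple quadratic.* Take three coordinates, labelled $1,2,3$, and apply Step 1 to their marginal family, with the other natural parameters fixed. Write $E(Y_3\mid Y_1,Y_2)=b_0+b_1Y_1+b_2Y_2$. At fixed $\theta_3$, the variance decomposition reads

$$a_3(b_0+b_1x_1+b_2x_2)=b_1^2a_1+2b_1b_2V_{12}+b_2^2a_2+(\text{affine in }x_1,x_2).$$

Hence $b_1b_2W_{12}$ is affine. If $W_{12}$ is not affine, then $b_1b_2\equiv0$. By analyticity, after exchanging 1 and 2 if necessary, $b_1\equiv0$. That is,

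$$V_{13}\,a_2=V_{12}V_{23}.\tag{A.6}$$

Suppose that 1 and 2 are linked and that $W_{12}$ is not affine. Choose 3 linked to one of them. By (A.6), $V_{23}\not\equiv0$. Fixing $x_3$ in (A.6) then gives $V_{12}=f(x_1)g(x_2)\ne0$ on an open rectangle. Equation (A.2) becomes $g'=(a_1/f)'$. So $g'$ is constant, and by symmetry so is $f'$. Also $a_1=f\cdot(g'x_1+\text{const})$, which gives $f'g'=c$. Then $W_{12}$ is affine, a contradiction.

Thus $W_{ij}$ is affine for linked pairs. If $c=0$, it vanishes for unlinked pairs. If $c\ne0$, there are no unlinked pairs. Otherwise some unlinked pair $1,2$ would have a common neighbor 3. Then $W_{12}=-cx_1x_2$ is not affine, and (A.6) would give $V_{13}\equiv0$.

*Step 4: simple quadratic families.* Let $W_{jl}(x)=g_{jl}+\gamma_{jl}\cdot x$. By (A.4), the function $F_i(t)=\partial T/\partial x_i$ solves

$$\frac{\partial^2F}{\partial t_j\partial t_l}=-c\,g_{jl}F+\gamma_{jl}\cdot\nabla_tF\qquad\text{for all }j,l.$$

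A solution near the origin is determined by its value and gradient there, as one sees by restricting to rays. We have $F_i(0)=0$, and $\nabla F_i(0)$ is the $i$th unit vector. So $F_i$ does not depend on $x$.

By (iii), $F_i$ vanishes on $\{t_i=0\}$. For $l\ne i$, the function $\partial F_i/\partial t_l$ is another solution that vanishes there, so it is a constant multiple of $F_i$. Therefore $F_i=\sigma_ie^{u_i\cdot t}$ for a fixed vector $u_i$. Since $d\phi_x/dT=\phi_x^{1+c}$,

$$\partial_I\phi_x=\Big\{\prod_{r=1}^{|I|-1}(1+rc)\Big\}\,\phi_x^{\,1+c|I|}\prod_{i\in I}\sigma_ie^{u_i\cdot t}.$$

By the classification of Casalis (1996), a simple quadratic family is infinitely divisible if $c\ge0$. If $c<0$, it is an affine image of a multinomial family with $N=-1/c$ trials. In the latter case the factor in braces vanishes for $|I|>N$. In all remaining cases this factor is positive and $\phi_x^{1+c|I|}$ is an m.g.f. This proves (A.5).

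*Step 5: $d=2$, $w=W_{12}$ is not affine, and $c\le0$.* Subscripts on $w$ now denote derivatives in $x$. By (2.2),

$$\partial_1\phi_x=\sigma_1(1+w_1\sigma_2)\phi_x^{1+c},\tag{A.7}$$

$$\partial_1\partial_2\phi_x=\sigma_1\sigma_2\big\{(1+c)(1+w_1\sigma_2)(1+w_2\sigma_1)\phi_x^{1+2c}+w_{12}\,\phi_x^{1+c}\big\}.\tag{A.8}$$

Here $\epsilon_1=\epsilon_2=1$. Put $p_{11}=w$, $p_{10}=x_1-w$ and $p_{01}=x_2-w$. If $c=-1/N$, put also $p_{00}=N-x_1-x_2+w$. If $c=0$, omit all terms in $p_{00}$ below. Then $\phi_x$ equals, respectively,

$$\Big(N^{-1}\sum p_{ij}e^{it_1+jt_2}\Big)^N\qquad\text{or}\qquad\exp\sum p_{ij}\big(e^{it_1+jt_2}-1\big),$$

where $i,j\in\{0,1\}$. Exponential tilting multiplies each $p_{ij}$ by a positive factor and preserves $p_{11}p_{00}/(p_{10}p_{01})$. No $p_{ij}$ vanishes, since it would then vanish identically and $w$ would be affine.

All the $p_{ij}$ are positive. For $c<0$, the regression of $Y_2$ on $Y_1$ takes the values $Np_{01}/(N-x_1)$ at $0$ and $Np_{11}/x_1$ at $N$, and both lie in $[0,N]$. For $c=0$, it equals $p_{01}+Y_1p_{11}/x_1\ge0$, and the same holds with the coordinates exchanged. In particular, $\Omega$ is a square when $c<0$.

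Differentiating the constant ratio in $x_1$ gives

$$w_1\Big(\frac1{p_{11}}+\frac1{p_{01}}\Big)=(1-w_1)\Big(\frac1{p_{10}}+\frac1{p_{00}}\Big).$$

So $0<w_1<1$, and likewise $0<w_2<1$. As $x_2$ grows, $p_{11}$ and $p_{01}$ therefore increase, while $p_{10}$ and $p_{00}$ decrease. Hence $w_{12}\ge0$. Thus (A.8) has the form (A.5); its first term is absent when $N=1$.

*Step 6: $d=2$, $w$ is not affine, and $c>0$.* Put $v=V_{12}$, $\delta=a_1a_2-v^2$ and $\lambda_i=\epsilon_i+cx_i$. The intercepts of the two regressions are

$$m_2=x_2-v/\lambda_1,\qquad m_1=x_1-v/\lambda_2 .$$

Both margins have unbounded support with minimum zero, so $v,m_1,m_2\ge0$. None of them vanishes identically, because the coordinates are linked and $w$ is not affine. Solving (A.2) gives

$$\partial_1v=\frac{v(a_1'a_2-a_2'v)}{\delta},\qquad\partial_2v=\frac{v(a_2'a_1-a_1'v)}{\delta}.$$

Let $q=v\lambda_1m_2/\delta$. Substitution yields

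$$1-q=\frac{\lambda_1a_2m_1}{\delta},\qquad w_1+cm_2=q(\epsilon_2+cm_2),$$

so $0\le q\le1$. On the dense set where $vm_1m_2>0$, it also yields

$$\partial_2\log m_2=\partial_2\log\frac{v}{\lambda_2m_1}=\frac{a_1(\epsilon_2+cm_2)}{\delta}\ge0 .$$

Since $q/(1-q)=vm_2/(x_2\lambda_2m_1)$ and $a_1a_2\ge c^2x_1^2x_2^2$,

$$\partial_2\log\frac q{1-q}=\frac{a_1a_2-2cx_1x_2v+v^2}{x_2\delta}\ge0 .$$

So $q$ and $m_2$ are nondecreasing in $x_2$. The function

$$\frac{1+w_1\sigma_2}{1-cm_2\sigma_2}=1-q+q\,\frac{1+\epsilon_2\sigma_2}{1-cm_2\sigma_2}$$

is the m.g.f. of a variable $R$. With probability $1-q$ it is zero. Otherwise it is $\epsilon_2$ plus a geometric or exponential variable with mean $cm_2$. Hence $R$ is stochastically nondecreasing in $x_2$.

By (A.1), $\phi_x(t)=e^{\alpha(t_2)}\psi(t_1+\beta(t_2))$, where $\psi=(1-cx_1\sigma_1)^{-1/c}$. Apply $\epsilon_1-\partial/\partial t_1$ to $\phi_x^{-c}$, using first this expression and then (2.2). This gives $e^{-c\alpha}=1-cm_2\sigma_2$. Therefore

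$$(1-cm_2\sigma_2)\,\phi_x^{1+c}=e^{\alpha(t_2)}\,\psi^{1+c}(t_1+\beta(t_2)).$$

This is the m.g.f. of a pair $(Y_1^+,Y_2^+)$ in which $Y_1^+$ has the negative binomial or gamma m.g.f. $\psi^{1+c}$, and $Y_2^+$ given $Y_1^+$ has the conditional law of $Y_2$ given $Y_1$. By (A.7),

$$\partial_1E_xU(Y)=E\,(\partial_1U)(Y_1^++\xi,\;Y_2^++R),$$

where $\xi$ is uniform on $[0,\epsilon_1]$, and $\xi$, $R$ and the pair are independent. The law of $Y_1^+$ does not depend on $x_2$. Given $Y_1^+$, the second argument is stochastically nondecreasing in $x_2$, by Step 1. So the right side is nondecreasing in $x_2$ when $\partial_1\partial_2U\ge0$. This proves (P).

The description of the blocks follows from Steps 2 and 3. A bounded connected block of dimension at least two has $c<0$. Its mean domain is a simplex by Step 4 or a rectangle by Step 5. ∎

### A.2. Proofs of Theorem 2 and Corollary 1

We use the multivariate Mecke formula (Last and Penrose (2018, Theorem 4.4)). It computes the expected sum of a nonnegative functional over ordered tuples of distinct Poisson points. The tuple is integrated against the product intensity, and the remaining points are replaced by an independent copy of the process.

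For $p=(y,t)$, write $\ell_p(\theta)=\theta\cdot y-t$. The number of points of $\eta_i$ with $\ell_p(\theta)>u$ is Poisson with mean $e^{-u}L(\theta)$. Hence

$$P\{\Psi_i(\theta)\le u\}=\exp\{-e^{-u}L(\theta)\}.\tag{A.9}$$

For $\theta\in\Theta$, the Mecke formula shows that the maximizing $y$ has law $e^{\theta\cdot y}\nu(dy)/L(\theta)$, as stated in Section 3.1.

A *selection* $A=(A_1,\dots,A_k)$ consists of finite nonempty sets $A_i\subset\eta_i$. There are countably many selections. Their cells and edge vectors are formed from the $y$-coordinates, as in Section 3.2. Let $\Psi_A=\sum_i\max_{p\in A_i}\ell_p$ on $\bar\Theta$, and $\Psi_A=\infty$ elsewhere.

*Step 1: generic properties.* The following hold a.s.

(a) For every compact $K\subset\Theta$ and every $u$, only finitely many points have $\max_K\ell_p>u$. This holds at rational points of $\Theta$, and $K$ lies in the convex hull of finitely many of them.

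(b) $\Psi_i=\infty$ outside $\bar\Theta$. This holds at rational points by (A.9). A finite value at any other point outside $\bar\Theta$ would, by convexity, give finite values on an open set outside $\bar\Theta$.

(c) If, at some $\theta$, the values $\ell_p(\theta)$ agree within each $A_i$, then the edge vectors of $A$ are linearly independent. A linear relation among them would force the same relation among the differences of the $t$-coordinates. The Mecke formula gives this event probability zero.

For a closed proper convex function $F$, the minimizers of $F(\theta)-s\cdot\theta$ form the subdifferential of its conjugate at $s$. This set has at most one point for almost every $s$ (Rockafellar (1970, Theorems 23.5 and 25.5)). By Fubini's theorem, for almost every $s$ the following holds a.s.

(d) Each of the functions $\Psi(\theta)-s\cdot\theta$ and $\Psi_A(\theta)-s\cdot\theta$ has at most one minimizer, and $s$ lies in no cell of dimension less than $d$.

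Fix such an $s=kz$ with $z\in\Omega$. One more property holds a.s.

(e) If the unique minimizer $\theta_A$ of $\Psi_A(\theta)-s\cdot\theta$ lies on the boundary of $\Theta$, then $\Psi(\theta_A)=\infty$.

Indeed, $\theta_A$ is determined by the points of $A$, and $L(\theta_A)=\infty$ by regularity. By the Mecke formula and (A.9), the expected number of selections that violate (e) is zero.

*Step 2: the minimizer.* The $y$-coordinates of $\eta_i$ are a.s. dense in the support of $\nu$. So $z$ is interior to the convex hull of finitely many of them, and $\Psi_i(\theta)-z\cdot\theta\to\infty$ as $|\theta|\to\infty$. By lower semicontinuity, a minimizer $\theta^*$ of $\Psi(\theta)-s\cdot\theta$ exists. It is unique by (d) and lies in $\bar\Theta$ by (b).

Let $A_i=\{p\in\eta_i:\ell_p(\theta^*)=\Psi_i(\theta^*)\}$. This set is finite by (c), though possibly empty. Fix $\theta\in\Theta$, and put $\theta_\lambda=\theta^*+\lambda(\theta-\theta^*)$ for $0\le\lambda\le1$. By (a), for any constant $H$, all but finitely many points of $\eta_i$ satisfy

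$$\ell_p(\theta_\lambda)\le\Psi_i(\theta^*)-\lambda H\qquad\text{for all }\lambda .$$

Therefore the right derivative of $\Psi_i(\theta_\lambda)$ at zero is $\max_{p\in A_i}y_p\cdot(\theta-\theta^*)$, which is $-\infty$ if $A_i$ is empty.

Minimality of $\theta^*$ now shows that every $A_i$ is nonempty. It also shows that $\theta^*$ minimizes $\Psi_A(\theta)-s\cdot\theta$ against all $\theta\in\Theta$, and hence over $\bar\Theta$. By (d) and (e), $\theta^*\in\Theta$. So $s\in\partial\Psi_A(\theta^*)$, which is the cell of $A$. By (c) and (d), this selection has exactly $d$ edge vectors, and they are independent.

Conversely, suppose that a selection has $d$ independent edge vectors, that its cell contains $s$, and that all its points attain the suprema (3.1) at some $\theta\in\Theta$. Then $s\in\partial\Psi(\theta)$, so $\theta=\theta^*$, and (c) shows that the selection is $A$. Thus there is a.s. exactly one such selection.

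*Step 3: the density.* We count these selections by the Mecke formula, with $|A_i|=j_i+1$ and $|j|=d$. Given the points $y_{il}$, change variables from the $k+d$ numbers $t_{il}$ to $(\theta,u_1,\dots,u_k)$ through

$$t_{il}=\theta\cdot y_{il}-u_i .$$

The Jacobian is $\Delta_j$. The probability that no other point of $\eta_i$ exceeds $u_i$ at $\theta$ is (A.9). Hence $\theta^*$ has density

$$\sum_{|j|=d}\int\Delta_j1\{s\in C_j\}\prod_{i=1}^k\Big\{\frac1{(j_i+1)!}\int_{\mathbb R}e^{-(j_i+1)u-e^{-u}L(\theta)}du\Big\}\prod_{i,l}e^{\theta\cdot y_{il}}\nu(dy_{il}).$$

The inner integral is $j_i!\,L(\theta)^{-j_i-1}$. The density is therefore

$$r_k(\theta;s)=\sum_{|j|=d}\frac{E_\theta[\Delta_j1\{s\in C_j\}]}{\prod_i(j_i+1)}.\tag{A.10}$$

Since $dx=\det V\,d\theta$, part (i) follows.

*Step 4: the second normalization.* The cell $C_j$ lies in $k\bar\Omega$ and has volume $\Delta_j/\prod_ij_i!$. Let $\mathbf Y$ be the $d\times(k+d)$ matrix of centered observations. The edge matrix is $\mathbf YG$ for a fixed matrix $G$. The matrix $G^TG$ is block diagonal, with blocks $I+\mathbf 1\mathbf 1^T$ of sizes $j_i$, so $\det G^TG=\prod_i(j_i+1)$.

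Expand $\det(\mathbf YG)$ by the Cauchy-Binet formula. Distinct $d\times d$ minors of $\mathbf Y$ are orthogonal, because some centered column occurs in only one of them. Each minor has mean square $d!\det V$. Hence

$$E_x\Delta_j^2=d!\,\det V(x)\prod_i(j_i+1).\tag{A.11}$$

By the multinomial theorem,

$$\int_\Omega h_k(x;z)\,dz=k^{-d}\sum_{|j|=d}\frac{d!}{\prod_ij_i!}=1 .$$

This calculation also shows how to sample $kZ^*_{k,x}$. Choose $j$ with the displayed multinomial probabilities, weight the law of the observations by $\Delta_j^2$, and choose a uniform point of $C_j$. The weight does not involve the summands with $j_i=0$, so they remain independent with law $P_x$. The other summands involve at most $2d$ observations. Up to relabelling, their law is one of finitely many that do not depend on $k$, and its second moments are locally bounded in $x$. This gives $E|Z^*_{k,x}-x|^2=O(1/k)$.

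Boundedness of $h_k(x;\cdot)$ is clear from (3.3). By dominated convergence it is continuous at $z$, unless $kz$ lies on the boundary of a nondegenerate $C_j$ with positive probability. These $z$ form a null set, by Fubini's theorem, and the set is the same for all $x$. Let $N_k$ be its union with the null set excluded in Step 1. This proves (ii).

Affine equivariance follows directly from (3.3). For $d=1$, let $S$ be the sum of $k-1$ observations, and let $Y,Y'$ be two more. For $z\notin N_k$,

$$V(x)h_k(x;z)=\frac k2E\big[(Y-Y')(1\{Y+S\ge kz\}-1\{Y'+S\ge kz\})\big]=k\operatorname{Cov}(Z_{k,x},1\{Z_{k,x}\ge z\}).$$

This is (1.1), and proves (iii). ∎

*Proof of Corollary 1.* For $z\in\Omega\setminus N_k$, a.s. $z\in Z_k(A)$ if and only if $\nabla M(\theta_k^*(z))\in A$. Fubini's theorem gives the first claim. The representation of $b_{k,u}$ and the bounds follow from Theorem 2(ii). If $u$ is bounded and continuous, then $b_{k,u}\to u$ pointwise, and hence in $L^1$ by Scheffé's theorem. The general case follows because such densities are dense and $u\mapsto b_{k,u}$ is an $L^1$ contraction. ∎

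### A.3. Proof of Theorem 3

Put $\theta_0=\theta(x_0)$, $V_0=V(x_0)$ and $Y_i(\theta)=\nabla\Psi_i(\theta)$.

**Part (i).** Fix $\tau$ and let $\theta_k'=\hat\theta_k+\tau/\sqrt k$. Then

$$\Psi(\theta_k')-\Psi(\hat\theta_k)-\sqrt k\,z_k\cdot\tau=G_k\cdot\tau+\sum_{i=1}^kR_{ik},\qquad G_k=k^{-1/2}\sum_{i=1}^k\{Y_i(\hat\theta_k)-z_k\}.$$

The remainders are independent, and by convexity

$$0\le R_{ik}\le k^{-1/2}\,\tau\cdot\{Y_i(\theta_k')-Y_i(\hat\theta_k)\}.$$

Lyapunov's theorem gives $G_k\to N(0,V_0)$ in law. Since $E\Psi_i-M$ is constant, $E\sum_iR_{ik}\to\tau^TV_0\tau/2$. By (a) in A.2, the map $Y_1(\cdot)$ is a.s. constant near $\theta_0$, and its fourth moments are locally bounded. Hence

$$\operatorname{Var}\sum_iR_{ik}\le|\tau|^2\,E|Y_1(\theta_k')-Y_1(\hat\theta_k)|^2\to0 .$$

Random convex functions that equal $\tau^TV_0\tau/2+G_k\cdot\tau+o_P(1)$ for each $\tau$, with $G_k$ tight, have minimizers $-V_0^{-1}G_k+o_P(1)$ (Hjort and Pollard (1993)). This proves weak convergence.

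Let $g_k$ be the density of $\sqrt k(\theta_k^*-\hat\theta_k)$, and put

$$Q_k(\tau)=(k+d)\{M(\theta_k')-M(\hat\theta_k)-z_k\cdot\tau/\sqrt k\}.$$

Then $Q_k\to\tau^TV_0\tau/2$ locally uniformly. Each term of (A.10) involves exactly $k+d$ observations. So $g_ke^{Q_k}$ is a mixture of exponentials in $\tau$, and is therefore convex.

By weak convergence, the measures $g_ke^{Q_k}d\tau$ converge vaguely to a constant multiple of Lebesgue measure. Nonnegative convex functions with locally bounded integrals are locally bounded and locally equi-Lipschitz. So $g_ke^{Q_k}$ converges locally uniformly to that constant. Scheffé's theorem completes the proof.

**Part (ii).** Now write $\theta=\hat\theta_k+\tau$ and $s=kz_k$. Changing measure in (A.10), the density of $\theta_k^*(z_k+J/k)$ is

$$\exp\big[\tau\cdot s-(k+d)\{M(\theta)-M(\hat\theta_k)\}\big]\,\Gamma_k(\tau),\tag{A.12}$$

where

$$\Gamma_k(\tau)=\sum_{|j|=d}\frac{E_{\hat\theta_k}\big[\Delta_j\,e^{\tau\cdot(\sum Y_{il}-s)}\,1\{s+J\in C_j\}\big]}{\prod_i(j_i+1)} .$$

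Consider a term in which $m$ entries of $j$ are nonzero. Write $C_j=S+C'$, where $S$ is the sum of the $k-m$ observations with $j_i=0$. Let $\Sigma$ be the sum of the other observations, and let $w=s+J-S$. The indicator is then $1\{w\in C'\}$, and the exponent is $\tau\cdot(\Sigma-w+\langle w\rangle)$. Here $\langle w\rangle=0$ under (C), and $\langle w\rangle$ is the residue of $w$ in $[-1/2,1/2)^d$ under (L).

We apply the local limit theorem (Bhattacharya and Ranga Rao (1976, Sections 19 and 22)). It shows that $k^{d/2}$ times the density of $w$ is uniformly bounded and converges pointwise to $\{(2\pi)^d\det V_0\}^{-1/2}$. Its Fourier proof is uniform for $\theta$ near $\theta_0$. Indeed, the laws vary continuously in total variation and have bounded third moments. Under (C), a fixed convolution power also has densities bounded in $L^2$ near $\theta_0$, since the density at $\theta_0$ is bounded and has exponential moments.

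There are $\binom kd$ equal terms with $m=d$, and $O(k^{d-1})$ other terms. By dominated convergence, for $\tau$ near zero,

$$k^{-d/2}\,\Gamma_k(\tau)\to\Gamma(\tau)=c_0\,E_{\theta_0}\Big[\Delta\int_{C'}e^{\tau\cdot(\Sigma-w+\langle w\rangle)}dw\Big],$$

where $c_0>0$ and $C'$ is a sum of $d$ independent segments. These functions are Laplace transforms of nonnegative measures, so their derivatives also converge locally uniformly.

The set $C'$ is a parallelepiped with volume $\Delta$ and center $\Sigma/2$. Under (L) its edges are lattice vectors, so $\langle w\rangle$ integrates to zero over it. Therefore

$$\nabla\log\Gamma(0)=\frac{E_{\theta_0}[\Delta^2\Sigma]}{2E_{\theta_0}\Delta^2}=d\,x_0+\frac12\nabla_\theta\log\det\nabla^2M(\theta_0).$$

The last equality follows by differentiating (A.11), in which $\Delta$ now involves $2d$ observations.

By (A.12), on a small fixed ball $|\tau|\le\rho$, the logarithm of the ratio of the fiducial density to that of $\Pi_k$ is a constant plus

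$$\log\Gamma_k(\tau)-d\,M(\theta)-\tfrac12\log\det\nabla^2M(\theta).$$

This function has gradient $o(1)$ at $\tau=0$ and bounded second derivatives on the ball. Under $\Pi_k$ we have $E|\tau|^2=O(1/k)$, by strict convexity of $M$. So the two laws, conditioned on the ball, are at total variation distance $o(k^{-1/2})$.

Outside the ball, $\Pi_k$ has exponentially small mass. If the fiducial minimizer lies outside it, convexity forces $|\Psi/k-E\Psi_1|$ to exceed a fixed positive number somewhere on the ball, for all large $k$. For convex functions, uniform closeness on a compact set follows from sufficient closeness at finitely many points of a neighborhood (a consequence of Rockafellar (1970, Theorem 10.8)). Chebyshev's inequality at those points bounds the probability by $O(1/k)$. ∎

### A.4. Proof of Theorem 4

In case (i), let $K$ be the support of $f_0$, and choose a bounded open set $O$ with $K\subset O\subset\Omega$. In case (ii), put $K=O=\Omega$. Assume that $\int f_0\log f_0<\infty$, and fix $\varepsilon>0$.

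The functions $g_m=\max\{\min(f_0,m),1/m\}$ on $O$ satisfy $\int_Og_m\to1$ and $\int f_0\log(f_0/g_m)\to0$. Approximate $g_m$ almost everywhere by continuous functions with values in $[1/m,m]$, and normalize. This gives a density $u$ that vanishes outside $O$, is continuous and bounded away from zero and infinity on $O$, and satisfies $\int f_0\log(f_0/u)<\varepsilon$.

In case (i), Theorem 2(ii) gives $b_{k,u}\to u$ uniformly on $K$. In case (ii) the convergence is pointwise, and $\inf u\le b_{k,u}\le\sup u$. In both cases we can fix $k$ such that $b_{k,u}$ is bounded away from zero on $K$ and $\int f_0\log(u/b_{k,u})<\varepsilon$.

It remains to find a weak neighborhood of the measure $u(z)dz$ on which

$$b_{k,U}\ge e^{-\varepsilon}\,b_{k,u}\quad\text{throughout }K.\tag{A.13}$$

Such a neighborhood has positive prior probability, and on it the divergence from $f_0$ is less than $3\varepsilon$.

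In case (i), each $h_k(x;\cdot)$ is bounded and almost everywhere continuous. So if $U_n$ converges weakly to $u(z)dz$, then $b_{k,U_n}(x)\to b_{k,u}(x)$ for every $x$. Differentiating (3.3) in $x$ and bounding the indicators by one shows that the functions $h_k(\cdot\,;z)$ are equicontinuous on $K$. The convergence is therefore uniform on $K$, which gives (A.13).

In case (ii) there are finitely many possible cells $C_j/k$. The hyperplanes of their facets divide $\Omega$ into finitely many open chambers $R$, and $h_k(x;\cdot)$ is constant on each chamber. So (A.13) holds on the weakly open set where $U(R)>e^{-\varepsilon}\int_Ru$ for every $R$.

Finally, in case (ii), Theorem 2(ii) gives $h_k(x;z)\le\max_R1/\operatorname{vol}(R)$ for all $x$ and all $z\notin N_k$. Almost every density drawn from the prior is thus bounded. A finite divergence from a bounded density forces $\int f_0\log f_0<\infty$, which proves necessity. ∎
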